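# Learning Intersections of Two Halfspaces with Massart Noise in Time $2^{n^{1/2-\Omega(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution-free learning of the intersection of two halfspaces over $\{\pm1\}^n$. The best known running time is $2^{O(\sqrt n)}$, even with noiseless labels. We give an algorithm that runs in time $2^{n^{1/2-c}}$ for an absolute constant $c>0$. It makes no assumption on the weights or the distribution, and it tolerates Massart noise.

The algorithm searches for a certificate: a reweighting of the sample on which a low-degree polynomial correlates with the labels. If none exists, the two defining linear forms are nearly nonnegative and have nearly disjoint supports. We show that such a pair always admits a cheap reweighting on which a positive combination of the forms is positive. There the target is a quadratic threshold function.

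## 1 Introduction

### 1.1 Background and Motivation

Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ20] learn a halfspace with Tsybakov noise using certificates that multiply the indicator of a region by a squared polynomial. Their argument needs a well-behaved distribution and a single linear boundary. We ask what such certificates can do when the distribution is arbitrary and there are two boundaries.

Learning the intersection of two halfspaces is a long-standing problem even without noise. Representing it as the sign of a polynomial can require degree $\Omega(n)$ [She13]. The first subexponential algorithm is due to Alman, Patel and Servedio [APS26]. It takes time $2^{\tilde O(\sqrt n)}$, which Lu [Lu26] improved to $2^{O(\sqrt n)}$.

We use the bounded special case of Tsybakov noise.

**Definition 1.1 (Massart Noise).** Let $F:\{\pm1\}^n\to\{\pm1\}$ and $0\le\eta<1/2$. An example with $\eta$-Massart noise is a pair $(x,y)$, where $x$ comes from an unknown distribution. The label is $-F(x)$ with an unknown probability $\eta(x)\le\eta$, and $F(x)$ otherwise.

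### 1.2 Our Contributions

**Theorem 1.2 (Main Result).** There is an absolute constant $c>0$ such that the following hold for every intersection of two halfspaces and every distribution on $\{\pm1\}^n$.

1. With noiseless labels, one can find a hypothesis of error at most $\epsilon$ in time $2^{O(n^{1/2-c})}\mathrm{poly}(1/\epsilon)$.
2. With $\eta$-Massart noise, for constants $\eta<1/2$ and $\epsilon>0$, one can find $h$ with $\Pr[h(x)\ne y]\le\eta+\epsilon$ in time $2^{O(n^{1/2-c})}$.

Both algorithms succeed with probability at least $0.9$.

To our knowledge, this is the first exponent below $1/2$ for the problem, with or without noise. Part 1 extends to every Boolean function of two halfspaces. Up to negations, the remaining cases are quadratic threshold functions.

The learner is improper, and our constant $c$ is very small. Unlike [APS26, Lu26], we need bounded precision: $n$ is the total bit length of an example. Unbounded precision, three or more halfspaces, and general Tsybakov noise remain open.

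### 1.3 Overview of Techniques

Let $f_1,f_2$ be the two linear forms. On a region where they are never both negative, the target equals $\mathrm{sign}(f_1f_2)$. A random Gaussian cap finds such a region in time $2^{\tilde O(\sqrt n)}$. We must find one faster.

Low-degree tests reduce the problem to the case $f_1,f_2\gtrsim0$ and $f_1f_2\approx0$. We choose a reweighting that maximizes the mean of $f_1$, penalized by the cost of finding it. We arrange that further cheap reweightings preserve most second and third moments. There are then three steps.

1. *No cheap reweighting lowers the mean of $f_1$ either.* By stability of the moments, doing so would make $\mathbf E[f_1f_2^2]$ negative.
2. *Large third moments give cheap reweightings that inflate the variance on a small subspace.* This follows from Jensen's inequality for a trace polynomial.
3. *The form $f_1$ avoids the inflated subspaces.* Otherwise a tilt inside one of them would raise its mean too cheaply. Step 1 controls the second-order effect of this tilt.

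It follows that the third central moments involving $f_1$ nearly vanish. Together with $f_1f_2\approx0$, this forces $f_1/\mathbf Ef_1+f_2/\mathbf Ef_2$ to be nearly constant. Tilting by a function of small variance is cheap, and this produces the region.

### 1.4 Related Work

Polynomial-time learners for one halfspace are known under Tsybakov noise with structured marginals [DKK+21], and under Massart noise with arbitrary marginals [DGT19]. Intersections can be learned faster under weight or margin assumptions [KOS04, PV26]. Agnostic learning on the cube is possible in time $2^{O(n/\log\log n)}$ [EH26].

We use several earlier ideas. The reduction to $\mathrm{sign}(f_1f_2)$ is Baum's [Bau90]. Lucky Gaussian caps come from [APS26], and [Lu26] combines them with moment tests. Our trimming lemma is a version of [DV04]. Our reweighting process follows stochastic localization [Eld13] and [BKS17], and reveals quadratic forms as in [GSTW23]. Decoding by random tensor contraction follows [MSS16].

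## 2 Preliminaries

Append a constant coordinate and put $d=n+1$. The target $F$ is $+1$ exactly when the linear forms $f_1,f_2$ are both positive. We may assume that neither vanishes on the cube.

Let $\mu$ be uniform on an unlabeled sample of size $N\le2^d$. A *piece* is a probability measure $\nu$ on this sample. We write $\nu(\phi)$ for an expectation and $\nu|G$ for conditioning. The *depth* of $\nu'$ in $\nu$ is $\log\max(\nu'/\nu)$. The norms $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Set
$$L=\log d,\quad K=d^{c_0},\quad D=\sqrt d/K,\quad \Lambda=K\sqrt d,\quad M=K^2,\quad \tau=d^{-0.1}.$$
The letter $C$ denotes large absolute constants, $\tilde O$ hides powers of $L$, and $d$ is large.

In Sections 2 and 3, $\epsilon$ and $\eta$ are *small parameters*: numbers $K^{-a}$ with integer $1\le a\le a_0$. We write $\epsilon\ll\eta$ for $\epsilon\le\eta^C$. The proof makes finitely many such choices, and these determine $a_0$. We then choose $c_0$ so that every power of $K$ that occurs is at most $d^{0.001}$.

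We count arithmetic operations. Gaussian sampling, eigendecomposition and convex programming are treated as exact polynomial-time primitives.

**Explicit objects.** The algorithm enumerates advice strings. A string selects a sequence of the operations described in our proofs, with their parameters. The operations see neither labels nor $f_1,f_2$, and each takes time $\mathrm{poly}(N)e^{O(D)}$.

An object is *explicit from $\nu$ at cost $k$* if it is produced this way and the advice length plus the depth is at most $k$. Costs add under composition. A parameter with inverse-polynomial precision costs $O(L)$. A part of mass $p$ in an explicit partition costs $O(\log(1/p)+L)$.

Each call to a randomized operation has its own table of independent seeds, and the advice selects one. With high probability:

> **(R)** If an outcome with a given property has probability at least $e^{-b}$, then such an outcome is explicit with advice $O(b+L)$.

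Indeed, there are $e^{\mathrm{poly}(d)}$ calls. Each property we use is described by $f_1,f_2$, earlier objects, and $\mathrm{poly}(d)$ further bits. By a union bound, the first $e^b\mathrm{poly}(d)$ seeds suffice.

We often bound probabilities by changing the law of the seed. If the new law has relative entropy at most $b$ and gives an event probability at least $1/2$, its original probability is at least $e^{-2b-2}$.

**Fact 2.1 ([Tro12]).** Let $Z_i$ be independent standard Gaussians and let $A_i$ have at most $d$ rows and columns. If $\|\sum A_iA_i^T\|,\|\sum A_i^TA_i\|\le\Gamma$, then $\mathbf E\|\sum Z_iA_i\|=O(\sqrt{\Gamma L})$.

The next four lemmas are proved in Appendix A.1.

**Lemma 2.2 (Decoding).** Let $S$ be an explicit linear map from vectors to symmetric matrices of order at most $d$. Let $u$ be an unknown vector with $|u|\le1$, and let $\theta\ge d^{-O(1)}$.

(a) If $\sum_iS(e_i)^2\preceq\Gamma I$, there is an explicit subspace $V$ of cost $\tilde O(1+\Gamma/\theta^2)$ with $\dim V\le\|S(u)\|_F^2/\theta^2$ and $\|(I-P_V)S(u)\|\le3\theta$.

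(b) If $\|S\|_F^2\le\epsilon^2d^{3/2}$, there is an explicit $V$ of cost $\tilde O(1+\epsilon\sqrt d/\theta^2)$ and dimension at most $\epsilon d+\|S(u)\|_F^2/\theta^2$ such that the compression of $S(u)$ to $V^\perp$ has norm at most $3\theta$.

Given features $y$ with $|y|\le d^{O(1)}$ and a floor $\zeta\ge d^{-O(1)}$, put $\Gamma=\nu(yy^T)+\zeta I$ and $z=\Gamma^{-1/2}y$. Call $\nu$ *$\lambda$-regular* if $\mathrm{Var}_\nu(z^TBz)\le\lambda\|B\|_F^2$ for all $B$.

**Lemma 2.3 (Splitting).** Let $\lambda\ge1$. If some $z^TBz$ has variance above $\lambda\|B\|_F^2$, one can compute an event $G$ of mass $p$ with $p,1-p\ge d^{-O(1)}$ and
$$p\,\|(\nu|G)(zz^T)-\nu(zz^T)\|_F^2\ge\lambda/O(L).$$
Repeated splitting partitions $\nu$ into $\lambda$-regular parts. The entropy of this partition is at most $O(L^2/\lambda)$ times the expected decrease of $\log\det\Gamma$. The same holds if $y$ is centered in every part.

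**Lemma 2.4 (Tilting).** Suppose that $|y|\le\rho$ and $|v|\rho\le k$, with $k\ge1$. If the probability measure proportional to $e^{\langle v,y\rangle}\nu$ gives a set mass at most $d^{-20}$, then some explicit piece of cost $O(k+L)$ gives it mass at most $d^{-10}$.

A piece is *trimmed* if $x^T\nu(xx^T)^{-1}x\le Kd$ on its support, with the inverse taken on the span.

**Lemma 2.5 (Trimming).** There is a deletion step that removes nothing only if the remaining piece is trimmed. Repeated steps remove total mass $O(L/K)$, even when interleaved with other deletions.

A positive definite form $A$ is *admissible* for a set $Y$ if $\{x:x^TAx\le d^4\}$ contains $Y$ and $d$ linearly independent integer vectors. Hadamard's inequality gives
$$\log\det A\le4dL.\tag{1}$$
We may replace the restriction of $A$ to $\mathrm{span}(Y)$ by any positive definite form bounded by $d^4$ on $Y$. To do so, complete the span using some of the integer vectors, and compose $A$ with a linear map that fixes them. This preserves admissibility and changes $\det A$ by the ratio of the restricted determinants.

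## 3 Existence of a Certificate

Fix a constant $\beta_0>0$ and a function $\beta$ with values in $[\beta_0,1]$. In the application, $\beta(x)=1-2\eta(x)$.

**Theorem 3.1 (Explicit Certificate).** Some function $\phi$ from the sample to $[-1,1]$, explicit with advice $O(DL)$, satisfies $\mu(\beta F\phi)\ge e^{-O(DL)}$.

Throughout this section, we assume that no such $\phi$ exists.

### 3.1 Reduction to Disjoint Nonnegative Forms

**Lemma 3.2.** Let $\nu$ be a trimmed piece of cost $O(DL)$, and scale so that $\nu(f_i^2)=1$. Every piece $\nu'$ explicit from $\nu$ at cost $O(D)$ satisfies:

(a) $\nu'(f_1<0,\ f_2<0)>d^{-10}$;

(b) $-\tau\le f_i\le M$ outside mass $2d^{-20}$;

(c) $\nu'(|f_1f_2|)\le\tau$.

*Proof.* Suppose that a polynomial in explicit bounded features has degree at most $d^{0.4}$, coefficients of total magnitude $e^{O(D)}$, and correlation $d^{-O(1)}$ with $\beta F$ under $\nu'$. Then one of its monomials, multiplied by a rescaling of $\pm\nu'/\mu$, is a certificate. Note that $Ff_1f_2>0$ unless both forms are negative.

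If (a) fails, trim and whiten the features $x\otimes x\in\{\pm1\}^{d^2}$. Scaled to unit norm, $p=f_1f_2$ is bounded by $\sqrt Kd$. So $|p|$ has mean at least $1/(\sqrt Kd)$, and $\beta Fp$ has mean at least $d^{-2}$.

If $\nu'(f_i>M)\ge d^{-20}$, tilting by $40Lf_i/M$ contradicts (a), by Lemma 2.4. If $\nu'(f_i<-\tau)\ge d^{-20}$, take a rescaled Chebyshev polynomial $q$ with $|q|\le1$ on $[0,\sqrt{Kd}]$ and $|q|\ge d^{11}$ below $-\tau$. Its degree is $O(L(\sqrt{Kd}/\tau)^{1/2})\le d^{0.31}$, and $-q(f_i)^2$ gives a certificate.

If (c) fails, then (b) shows that $f_1f_2$ gives a certificate. ∎

In particular, $\nu(f_i)\ge1/(2M)$. Since $|f_i|\le\sqrt{Kd}$ on the support, the exceptional sets in (b) contribute negligible errors below. We omit these errors.

### 3.2 A Stable Base Piece

We attach *records* to a piece. The plain record is an admissible form $A_0$, with value $\log\det A_0-\max x^TA_0x$. Maxima are over the support.

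There is also a record $(A_\epsilon,S,j)$ for each small parameter $\epsilon\le K^{-4}$. Put $\lambda=\sqrt{d/\epsilon}$ and $y=A_\epsilon^{1/2}x$. Here $A_\epsilon$ is admissible, $0\le j\le3/\epsilon$ is an integer, and $S$ is a symmetric $3$-tensor satisfying
$$\|S\|_F\le1,\qquad \|S(u)\|_F^2\le\frac{|u|^2}{\epsilon^3d},\qquad |S(y,y)|^2\le\frac{\lambda}{\epsilon^3},\qquad S(y,y,y)\ge j\epsilon\sqrt{\lambda d}.$$
The last two conditions must hold at every support point. The value of this record is $\log\det A_\epsilon-\max|y|^2+\epsilon^9dj$. Every subpiece inherits the records with no loss of value.

**Proposition 3.3.** There is a trimmed piece $\nu$ of cost $O(DL)$, with records, such that every $\nu'$ explicit from $\nu$ at cost $k\le D$ satisfies:

**(B1)** $\nu'(f_1)\le\nu(f_1)\,e^{O(k+L)/D}$.

**(B2)** Records for $\nu'$ that are explicit within this cost exceed those of $\nu$ in total value by at most $C\Lambda(k+L^2)$.

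Here and afterwards, "explicit from $\nu$" excludes the peeling operation defined in the proof.

*Proof.* Among pieces $\rho$ with records, explicit at cost at most $CDL$ from a trimming of $\mu$ and having $\rho(f_1)>0$, maximize
$$D\log\rho(f_1)+\frac{\text{total value}}{\Lambda}-\text{cost}.$$
Initially we may take all forms to be $I$ and all $j=0$, and $\rho(f_1)\ge d^{-O(1)}\max|f_1|$ by Lemma 3.2. By (1), the first two terms can rise by only $O(DL)$. So the cost bound is not binding for large $C$. Also, the maximizer has $m:=\rho(f_1)\ge d^{-O(1)}\max|f_1|$, and every record has $\max x^TAx=O(dL)$.

For every set $Z$ named with advice $O(L)$, maximality gives
$$\int_Z(f_1-m)\,d\rho\le m\cdot O(L)/D.\tag{2}$$
For sets of mass below $d^{-C}$, this follows from the bound on $\max|f_1|$.

*Peeling* starts with $Y=\mathrm{supp}\,\rho$ and repeats the following. Trim $Y$. Enumerate the pieces with records that are explicit from $\rho|Y$ at cost $k\le D$. If one violates (B2), remove its support $G$ from $Y$. Stop when nothing is removed or $\rho(Y)<1/2$.

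A removed $G$ has mass at least $e^{-k}/2$, so it costs $O(k+L)$. By maximality, $(\rho|G)(f_1)\le me^{-L^2/D}$. Apply (2) to the complement of the union of these sets. It shows that the union has mass $O(1/L)$.

Peeling therefore ends with $\rho(Y)\ge1/2$, and $\nu=\rho|Y$ satisfies (B2). Applying (2) to $Y^c$ gives $\nu(f_1)\ge m(1-O(L)/D)$. Maximality now gives (B1). ∎

Fix this $\nu$, and measure all costs from it. Scale so that $\nu(f_i^2)=1$, and put $m_i=\nu(f_i)$ and $\bar f_i=f_i-m_i$. We work on the span of the support.

Let $A_*=A_0+d^{-1}\sum_\epsilon A_\epsilon$. For a form $A$, put $y=A^{1/2}x$. Let $\mathrm{div}_A(\nu')=\sum_t(t-1-\log t)$, summed over the eigenvalues of $\nu'(yy^T)+I/d$.

**Lemma 3.4 (Second Moments).** Let $\nu'$ have cost at most $k$, where $1\le k\le D/4$.

(a) $\mathrm{div}_{A_*}(\nu')=\tilde O(\Lambda k)$ and $\mathrm{div}_{A_\epsilon}(\nu')\le\tilde O(\Lambda k)+3\epsilon^8d$.

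(b) There is a fixed explicit space $H_0$ of $\nu$-mean-zero linear functions, of codimension $\tilde O(\Lambda)$. For an $L_2(\nu)$-orthonormal basis $z$ of $H_0$ and all $B$,
$$|\nu'(z^TBz)-\mathrm{tr}B|\le\tilde O\big(\Lambda k\|B\|+\sqrt{\Lambda k}\,\|B\|_F\big),\tag{3}$$
$$\mathrm{Var}_\nu(z^TBz)\le\Lambda_1\|B\|_F^2,\qquad\Lambda_1:=K^2\sqrt d.\tag{4}$$

(c) For $\lambda\ge\Lambda_1$, splitting $\nu'$ into $\lambda$-regular parts, with features $A_*^{1/2}x$ and floor $1/d$, has entropy $\tilde O(\Lambda k/\lambda)$.

*Proof.* (a) The form $y^T(\nu'(yy^T)+I/d)^{-1}y$ has mean at most $r$, the dimension of the span. It is therefore at most $r+1$ on an event of $\nu'$-mass at least $1/(d+1)$. On that event, use it in place of $A_0$, or in place of $A_\epsilon$ with $j$ reset to zero. The value rises by at least $\mathrm{div}-O(L)$, less $3\epsilon^8d$ for a reset. Apply (B2).

(b) In the frame $A_*$, part (a) gives $\nu'(yy^T)-I=X+X'$ with $\|X\|_F^2,\|X'\|_1=\tilde O(\Lambda k)$. Let $H_0$ consist of the mean-zero functions in the eigenspaces of $\nu(yy^T)$ with eigenvalues in $[1/2,2]$. Then $\Delta=\nu'(zz^T)-I$ has the same kind of decomposition, which gives (3).

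For an explicit event of mass $p$ and cost $O(L)$, we also have $\|\Delta\|\le1/p$. Hence $\|\Delta\|_F^2=\tilde O(\Lambda/p)$. The first assertion of Lemma 2.3, which holds for any polynomially bounded features, gives (4).

(c) The expected decrease of $\log\det\Gamma$ is at most the expected divergence of a part, because the linear terms cancel. A part of relative mass $e^{-\ell}$ has divergence $\tilde O(\Lambda(k+\ell))$. This follows from (a) when $\ell\le D/C$, and from the trivial bound $O(dL)$ otherwise. So the entropy $h$ satisfies $h\le\tilde O(\Lambda/\lambda)(k+h)$. ∎

Call a piece $\pi$ *$\epsilon$-good* if it has cost at most $\epsilon^{11}\sqrt d$ and is $\lambda$-regular as in (c), with $\lambda=\sqrt{d/\epsilon}$.

In the frame $y=A_\epsilon^{1/2}x$, put $\Sigma=\pi(yy^T)$. The *bulk* of $\pi$ is the span of the eigenvectors of $\Sigma$ with eigenvalues in $[1-\epsilon,1+\epsilon]$, intersected with $\pi(y)^\perp$. Let $P$ project onto it, and put $r=Py$ and $T_\pi=\pi(r^{\otimes3})$. By Lemma 3.4(a), both the codimension of the bulk and $\pi(|y-r|^2)$ are $O(\epsilon^6d)$.

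**Lemma 3.5 (Third Moments).** Any two $\epsilon$-good pieces satisfy $\|T_\pi-T_{\pi'}\|_F^2=O(\epsilon\lambda d)$.

*Proof.* Let $(A_\epsilon,S,j)$ be the record of $\nu$, and put $s=\epsilon\sqrt{\lambda d}$. Since $A_*\succeq A_\epsilon/d$, regularity gives
$$\mathrm{Var}_\pi(y^TBy)\le\lambda\|(\Sigma+I)^{1/2}B(\Sigma+I)^{1/2}\|_F^2.\tag{5}$$
Thus $\|T_\pi(u)\|_F\le3\sqrt\lambda|u|$ and $\|T_\pi\|_F\le3\sqrt{\lambda d}$.

We first show that $\|T_\pi\|_F\le(j+2)s$. Otherwise, $S'=T_\pi/\|T_\pi\|_F$ satisfies the first two record conditions. By (5), $\pi(|S'(y,y)|^2)=O(\lambda)$. Points with $|S'(y,y)|^2>\lambda/\epsilon^3$ therefore contribute at most $O(\sqrt{\epsilon^3\lambda dL})\le s/2$ to $\pi(S'(y,y,y))=\|T_\pi\|_F$. Among the other points, mass $d^{-O(1)}$ has $S'(y,y,y)\ge(j+1)s$. On that event the value rises by $\epsilon^9d$, contradicting (B2).

Next,
$$S(y,y,y)-S(r,r,r)=\langle y-r,\ S(y,y)+S(y,r)+S(r,r)\rangle.$$
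Each of the three summands has mean square $O(\lambda/\epsilon^3)$. For the first, this is a record condition. For the other two, apply (5) to each coordinate, using $\sum_iS(e_i)^2\preceq I/(\epsilon^3d)$, $\mathrm{tr}(\Sigma+I)=O(d)$ and $\|\Sigma P\|_F^2=O(d)$. The difference thus has mean $O(\epsilon^{3/2}\sqrt{\lambda d})\le s$. Hence $\langle S,T_\pi\rangle\ge(j-1)s$.

Together these give $\|T_\pi-jsS\|_F^2\le(6j+4)s^2=O(\epsilon\lambda d)$, and likewise for $\pi'$. ∎

### 3.3 Cheap Pieces Cannot Move the Mean

An exponential tilt can be dominated by a rare tail. The following process avoids this. Its proof is in Appendix A.2.

**Lemma 3.6 (Controlled Tilt).** Let $\pi$ have cost $k$. Let $z$ be explicit features of dimension at most $m\le d$ with $|z|^2\le m$. Let $g=\langle v,z-\pi(z)\rangle$, and suppose that $\sigma^2=|v|^2+\pi(g^2)\in[d^{-2},1]$.

There are random pieces $\nu_t$, for $t=0,\delta,\dots,1$, frozen once $\nu_t(g^2)\ge1$, with these properties.

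(a) $\mathbf E\nu_0=\pi$. Before freezing, $\nu_t(\phi)$ has conditional expected increment $\delta\,\mathrm{Cov}_{\nu_t}(\phi,g)$ for every $\phi$.

(b) $\mathbf E\nu_t(g^2)=O(\sigma^2)$.

(c) There is a random $\Xi$ with $\mathbf E\Xi=\tilde O(1+\sigma\sqrt m)$ such that the following holds with probability $1-d^{-\omega(1)}$. We have $\Xi=\tilde O(\sqrt m)$. Each $\nu_t$ is within total variation $d^{-\omega(1)}$ of a piece having any given property shared by all explicit pieces of cost $k+\Xi$.

For a function $\phi$, write $\Delta_t=\nu_t(\phi)$, $N_t=\nu_t(\phi g)$ and $c_t=N_t-\Delta_t\nu_t(g)$. By (a), before freezing,
$$\Delta_t\text{ has drift }c_t,\qquad N_t\text{ has drift }\nu_t(\phi g^2)-N_t\nu_t(g).\tag{6}$$

**Corollary 3.7.** With $\pi,z,g$ as above, suppose that $|\phi|\le M$ and $\mathrm{Cov}_\pi(\phi,g)\ge\eta\sqrt{|v|^2+\pi(g^2)}>0$. Then some piece of cost $k+\tilde O(\sqrt m)$ has $\nu'(\phi)\ge\pi(\phi)+\Omega(\eta^2/M)$.

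*Proof.* Center $\phi$, and scale $v$ so that $\sigma=\eta/(CM)$. By (6) and (b), $\mathbf EN_t\ge0.9\eta\sigma$. Frozen paths contribute $O(M\sigma^2)$ to $\mathbf Ec_t$.

Suppose all such pieces have mean at most $c'\eta^2/M$, for a small constant $c'$. As long as $\mathbf E\Delta_t\ge0$, we get $\mathbf E\Delta_t^2=O(c'\eta^2)$, and so $\mathbf E|\Delta_t\nu_t(g)|\le0.1\eta\sigma$. Induction gives $\mathbf E\Delta_t\ge t\eta\sigma/2$. At $t=1$ this is a contradiction. ∎

Say that a space $V$ of linear functions *carries* $\|P_V\bar f_i\|$ of $f_i$. The projection and norm are those of $L_2(\nu)$.

**Lemma 3.8.** Let $\epsilon\ll\eta$ and $\{f,f'\}=\{f_1,f_2\}$. Suppose a piece $\nu'$ of cost at most $\epsilon^{12}\sqrt d$ has $\nu'(f)\le\nu(f)-\eta$. Then some space of dimension at most $\epsilon^{1/5}d$ and cost at most $\epsilon^{1/5}\sqrt d$ carries more than $\eta^2$ of $f'$.

*Proof.* Split $\nu'$ and $\nu$ using Lemma 3.4(c). By Markov's inequality, $\nu'$ has an $\epsilon$-good part $\pi_1$ with $\pi_1(f)\le\nu(f)-\eta/2$. Also, $\nu$ has an $\epsilon$-good part $\pi_0$ of mass $1-O(\epsilon^{1/3})$. Thus $\pi_1(f)\le\pi_0(f)-\eta/3$.

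View the intersection of the two bulks as a space $H_1$ of functions. Let $W$ be its orthogonal complement in $L_2(\pi_0)$, so $\dim W\le\epsilon d$. Write $f=h_1+a$ with $h_1\in H_1$ and $a\in W$. Both terms have norm $O(M)$ under both pieces.

Let $H_2\subseteq H_1$ consist of the functions that have $\nu$-mean zero and are also orthogonal to $W$ in $L_2(\pi_1)$. For $h\in H_2$ of norm $O(1)$, each of $\pi_i(h^2)$ and $\pi_i(fh)$ differs by $O(\epsilon M)$ between the two pieces. Moreover,
$$\mathrm{Cov}_{\pi_1}(f,h^2)-\mathrm{Cov}_{\pi_0}(f,h^2)=(T_{\pi_1}-T_{\pi_0})(h_1,h,h)+\mathrm{Cov}_{\pi_1}(a,h^2)-\mathrm{Cov}_{\pi_0}(a,h^2).$$

The right side equals $h^TS(u)h$ for an explicit $S$. Here $u$ lists $h_1$ and the coordinates of $a$ in orthonormal bases for the two pieces, so $|u|=O(M)$. By (5) and Lemma 3.5, $\|S(u)\|_F^2=O(\lambda|u|^2)$ and $\|S\|_F^2=O(\epsilon^{1/2}d^{3/2})$. Lemma 2.2(b) gives an explicit $H_3\subseteq H_2$, of codimension $O(\epsilon^{1/4}d)$ and within the stated cost, on which the difference is $O(\eta^2)$.

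Suppose the $L_2(\nu)$-complement of $H_3$ carries at most $\eta^2$ of $f'$. Then $\ell=\nu(f')+h$ is within $\eta^2$ of $f'$ for some $h\in H_3$. Expanding,
$$\pi_i(f\ell^2)=\pi_i(f)\,\pi_i(\ell^2)+2\nu(f')\,\pi_i(fh)+\mathrm{Cov}_{\pi_i}(f,h^2).$$
Since $\pi_0(\ell^2)\ge1/2$, it follows that $\pi_1(f\ell^2)\le\pi_0(f\ell^2)-\eta/10$. But Lemma 3.2 gives $\pi_0(f\ell^2)=O(M\tau+M\eta^4)$ and $\pi_1(f\ell^2)\ge-O(\tau)$, a contradiction. ∎

**Proposition 3.9.** Let $\epsilon\ll\eta$.

(a) A space of dimension at most $\epsilon d$ and cost at most $\epsilon\sqrt d$ carries at most $\eta$ of $f_1$ and of $f_2$.

(b) A piece of cost at most $\epsilon\sqrt d$ has $|\nu'(\bar f_1)|\le\eta$.

*Proof.* Suppose such a space carries more than $\eta$ of $f_i$. Take an orthonormal basis $z$ and condition on $|z|^2\le\sqrt\epsilon\,d$, losing mass at most $\sqrt\epsilon$. By Corollary 3.7, pieces of cost $\tilde O(\epsilon^{1/4}\sqrt d)$ move the mean of $f_i$ by $\Omega(\eta^2/M)$ in either direction.

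We now argue in order, shrinking $\epsilon$ at each step. Property (B1) gives (a) for $f_1$. By Lemma 3.8, cheap pieces then cannot lower the mean of $f_2$. This gives (a) for $f_2$. By Lemma 3.8 again, cheap pieces cannot lower the mean of $f_1$. Together with (B1), this gives (b). ∎

### 3.4 Correlation with Small Subspaces

**Lemma 3.10.** Let $z$ be explicit features of dimension at most $m\le\sqrt d/\eta$, with $|z|^2\le m$. Let $u=\langle v,z-\pi(z)\rangle$ with $|v|^2+\pi(u^2)\le1$. If $\pi$ has cost at most $d^{0.4}$, then $|\pi(\bar f_1u)|\le\eta$. If it has cost at most $d^{0.35}$, then also $|\pi(\bar f_1u^2)|=O(\eta)$.

*Proof.* The first claim follows from Corollary 3.7 and Proposition 3.9(b).

For the second, take $\epsilon\ll\eta$ and $R=\epsilon^{-2}$. Write $u^2=\min(u^2,R^2)+\psi(u)$. We claim that every subpiece $\pi'$ of cost at most $d^{0.4}$ satisfies
$$|\pi'(\bar f_1\psi(u))|=O(\eta)(1+\pi'(u^2)).\tag{7}$$
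At relative entropy $O(b)$, with $b=\epsilon\sqrt d/C$, we can draw $\hat v\sim N(v,I/b)$. The resulting function $\hat u$ differs from $u$ at each point by a Gaussian of variance at most $\rho^2=4m/b$. Hence
$$\mathbf E|\psi(\hat u)-\psi(u)|\le O(\rho/R)u^2+d^{-\omega(1)}.$$
Each level set of $|\hat u|$ of mass at least $d^{-10}$ is explicit. So $\bar f_1$ has mean at most $\eta$ in absolute value on it. Integrating over level sets gives (7), since $M\rho/R\le\eta$.

Now run Lemma 3.6 with $g=su$ and $\phi=\bar f_1$, where $s=\eta/(MR^2)$. By the first claim at precision $\eta s$ and Proposition 3.9(b), we have $\mathbf EN_t^2=O(\eta^2s^4)$. The measure $\mathbf E[\nu_t;\text{not frozen}]$ stays within total variation $O(s)$ of $\pi$. So (6) and (7) give
$$\mathbf EN_1-\mathbf EN_0=s^2\big[\pi(\bar f_1\min(u^2,R^2))+O(MR^2s+\eta)\big].$$
The truncated term is therefore $O(\eta)$ as well. ∎

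The next bound is much finer, because it uses (B1) at full strength.

**Lemma 3.11.** Let $\pi$ have cost $k$, with $1\le k\le d^{0.1}$. Let $z$ be as in Lemma 3.10, with $\pi(zz^T)\preceq I$. Put $\Delta=\pi(\bar f_1)$. Then
$$|\pi(\bar f_1z)|^2\le\tilde O\big(m/D^2+\eta(k/D+|\Delta|)\big).$$

*Proof.* Put $c=\mathrm{Cov}_\pi(f_1,z)$ and $\theta=|c|^2$. Since $|\Delta|\le\eta$ and $|\pi(z)|\le1$, it suffices to bound $\theta$. We may assume $\theta\ge1/d$. We use Proposition 3.9(b) and Lemma 3.10 at precision $\eta^2$.

Run Lemma 3.6 with $v=c/\eta$ and $\phi=\bar f_1$. Put $G=\theta/\eta$. Then $\mathbf EN_0=G$ and $\sigma^2\le2G/\eta\le1$. By (B1),
$$\mathbf E(\Delta_t)_+\le\gamma:=\tilde O(k+\sigma\sqrt m)/D.$$

Suppose $G>4(\gamma+|\Delta|)$. By Lemma 3.10, the total expected drift of $N_t$ is $O(\eta^2\sigma^2)=o(G)$. The contribution of frozen paths to $\mathbf Ec_t$ has the same bound. As long as $\mathbf E\Delta_t\ge\Delta$, we have
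$$\mathbf E\Delta_t^2\le\eta^2\,\mathbf E|\Delta_t|\le\eta^2G,\qquad \mathbf E|\Delta_t\nu_t(g)|=O(\sqrt\eta\,G).$$
Induction gives $\mathbf E\Delta_t\ge\Delta+tG/2$, which exceeds $\gamma$ at $t=1$. This is impossible. So $G\le4(\gamma+|\Delta|)$, and solving for $\theta$ finishes the proof. ∎

### 3.5 Large Third Moments Give an Inflated Subspace

From now on, $x$ denotes an $L_2(\nu)$-orthonormal basis of the mean-zero linear functions. Thus $|x|^2\le Kd$, and we identify these functions with vectors.

Let $E\subseteq H_0$, and let $Y$ be a set with $\nu(Y)\ge1/2$. Put $H=\{h\in H_0:\int_Yh\,d\nu=0\}$. Define $T(h_1,h_2,h_3)=\int_Yh_1h_2h_3\,d\nu$ on $(E\cap H)\times H\times H$.

**Lemma 3.12 (Inflation).** Let $q$ be an even integer of order $\eta^{-C}$. Suppose $E$ and $Y$ have cost $\tilde O(q)$ and $\|T\|_F^2\ge\eta d^{3/2}$. Then one can compute $G\subseteq Y$ of mass $d^{-O(q)}$, a space $V\subseteq E$ of dimension $p\le q\sqrt d$, and a number $J$ with
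$$J\ge\sqrt q,\qquad Jp\ge\sqrt d/q^2.$$
The features $z=P_Vx/\sqrt J$ satisfy $\frac12I\preceq(\nu|G)(zz^T)\preceq I$ on $V$, and $|z|^2=O(Lp)$ on $G$.

*Proof.* Exponents written $O(1)$ here do not depend on $q$. It suffices to find $G$ and $V$ with $\dim V\le\eta^{-O(1)}\sqrt d$ and
$$(\nu|G)(|P_Vx|^2)\ge\max\big(4\sqrt q\dim V,\ \sqrt d/q\big).\tag{8}$$
We then restrict $G$ to a dyadic range of $|P_Vx|^2$, and $V$ to a dyadic range of eigenvalues of the conditional second moment.

By (4), contracting any one slot of $T$ with a unit vector gives Frobenius norm at most $\sqrt{\Lambda_1}$. Let $\iota$ be the maximum of $T$ over triples of unit vectors.

*Case 1: $\iota^2\ge\Lambda_1/q$.* Shift a standard Gaussian $g$ by $C\sqrt{qL}$ along the maximizing third vector. By Fact 2.1, with probability at least $1/2$ the top singular vectors $u,v$ of $T(\cdot,\cdot,g)$ satisfy $|T(u,v,\cdot)|\ge\iota/2$. So $e^{O(qL)}$ unshifted trials find such a pair.

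Bessel's inequality gives $\int_Y\langle u,x\rangle^2\langle v,x\rangle^2d\nu\ge\Lambda_1/(4q)$. Take $V=\mathrm{span}(u)$ and $G=Y\cap\{\langle u,x\rangle^2\ge\Lambda_1/(8q)\}$.

*Case 2: $\iota^2<\Lambda_1/q$.* In this case, write $x$ for $P_Hx$ and $y$ for $P_{E\cap H}x$. Let $\psi(x)=T(y,x,\cdot)$. Project the third slot orthogonally to $\int_Y\psi\,d\nu$. This makes that integral zero and lowers $\|T\|_F^2$ by at most $\Lambda_1$. Put $B(x)=T(\cdot,\cdot,\psi(x))$.

We have $\int_Y\langle\psi,x\rangle\,d\nu=\|T\|_F^2$ and $\|B(x)\|\ge|\psi(x)|^2/(Kd)$. Hence
$$b:=\Big(\int_Y\|B\|^qd\nu\Big)^{1/q}\ge\eta^{O(1)}d.$$

Consider the homogeneous polynomial $P(u)=\mathrm{tr}\,\big(T(\cdot,\cdot,u)T(\cdot,\cdot,u)^T\big)^{q/2}$. For a standard complex Gaussian $Z$, its symmetric coefficient tensor has squared norm $\mathbf E|P(Z)|^2/q!$. The function $\|T(\cdot,\cdot,Z)\|$ is $O(\iota)$-Lipschitz. By Fact 2.1 and Gaussian concentration, $\mathbf E|P(Z)|^2\le d^2(C\Lambda_1L)^q$. Since $\int_YP(\psi)\,d\nu\ge b^q$, Cauchy–Schwarz gives
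$$\Big(\iint_{Y^2}\langle\psi(x),\psi(x')\rangle^q\Big)^{1/q}\ge\frac{qb^2}{O(\Lambda_1L)}.$$

Now $\langle\psi(x),\psi(x')\rangle=y^TB(x')x$. So for some sample point $x'$, the matrix $\hat B=B(x')/(\|B(x')\|+b)$ gives $y^T\hat Bx$ an $L_q(Y)$ norm of at least $2\rho$, where $\rho=q\eta^{O(1)}\sqrt d$. After choosing the sign of $\hat B$, the event $G=Y\cap\{y^T\hat Bx\ge\rho\}$ has mass $d^{-O(q)}$. Also,
$$\|\hat B\|\le1,\qquad\|\hat B\|_F^2\le\Lambda_1Kd/b=\eta^{-O(1)}\sqrt d,\qquad\int_Yy^T\hat Bx\,d\nu=0.$$

Write $\hat B=B_1+B_2$, where $B_1$ retains the singular values above a sufficiently small $\eta^{O(1)}$. Its left and right singular spaces $V,V'$ have dimension $\eta^{-O(1)}\sqrt d$.

By (3), the means of $y^TB_2x$ on $G$ and on $Y$ differ by at most $\rho/4$. Its mean on $Y$ is minus that of $y^TB_1x$, so it is at most $2\dim V\le\rho/4$. Hence $(\nu|G)(|P_Vx||P_{V'}x|)\ge\rho/2$.

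By (3) again, $(\nu|G)(|P_{V'}x|^2)=\tilde O(\Lambda q)$. Cauchy–Schwarz gives $(\nu|G)(|P_Vx|^2)\ge q\eta^{O(1)}\sqrt d$, which implies (8). ∎

### 3.6 Proof of Theorem 3.1

Choose $\eta\ll\eta_0\ll1/K$, then $q$ as in Lemma 3.12, then $\eta'\ll1/q$. Write $\bar f_1=\langle w,x\rangle$.

**Removing the inflated directions.** Start with $Q=0$ and repeat:

1. Let $E$ be the intersection of $H_0$ with the span of the eigenvectors of $Q$ having eigenvalue at most $1$. Set $Y=\mathrm{supp}\,\nu$.
2. While $\nu(Y)\ge1-\eta$ and $\|T\|_F^2\ge\eta d^{3/2}$, remove from $Y$ an event $G$ given by Lemma 3.12.
3. If $\nu(Y)\ge1-\eta$, stop.
4. For each removed event, put $C_G=(\nu|G)(zx^T)$. Let $R$ be the mass-weighted average of $C_G^TC_G/(Jp)$. Add $tR$ to $Q$, where $t=1/\|P_ERP_E\|$.

We have $\mathrm{tr}(P_ER)\ge1/4$ and $(I+Q)^{-1}\succeq P_E/2$. So an update raises $\log\det(I+Q)$ by $\Omega(t)$. Since $t$, $1/t$ and $\|R\|$ are $d^{O(1)}$, there are $d^{O(1)}$ updates and $\sum t=O(dL)$. Every object in the loop therefore has cost $\tilde O(q)$.

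Apply (B1) to each removed event and to $Y$. It shows that the weighted average of $|(\nu|G)(\bar f_1)|$ is $\tilde O(q/(\eta D))$. Lemma 3.11 at precision $\eta'$ then gives
$$w^TRw\le\tilde O\Big(\frac{K^2}{\sqrt q\,d}\Big)+\frac{\eta'q^{O(1)}}d\le\frac{\eta^2}d.$$
Thus $w^TQw\le\eta$ at termination. The space $E\cap H$ has codimension $\tilde O(\Lambda)$ in the low eigenspace of $Q$. By Proposition 3.9(a), $w$ is within $\sqrt{2\eta}$ of $E\cap H$.

**The third moments vanish.** For $x_H=P_Hx$, let $T^*(u)=\int_Y\langle u,x\rangle(x_Hx_H^T-I)\,d\nu$. This agrees with $T$ on $E\cap H$. By (4), $\|T^*(u)\|_F^2\le\Lambda_1|u|^2$ for all $u$.

We can write $T^*(w)=T(u_1)+\sqrt{2\eta}\,T^*(u_2)$ with $|u_1|,|u_2|\le1$. As an explicit map of $(u_1,u_2)$, this has squared Frobenius norm $O(\eta K^2d^{3/2})$. By Lemma 2.2(b), $T^*(w)$ has norm $O(\eta_0)$ off an explicit subspace to which Proposition 3.9(a) applies at precision $\eta_0$. Since $f_1,f_2$ are bounded by $M$ and $\nu(Y^c)\le\eta$,
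$$|\nu(\bar f_1\bar f_i\bar f_j)|=O(M\eta_0)\qquad(i,j\in\{1,2\}).\tag{9}$$

**A nearly constant combination.** Let $s_i^2=\nu(\bar f_i^2)$. We have $\bar f_1\bar f_2=f_1f_2-m_1m_2-m_2\bar f_1-m_1\bar f_2$. By Lemma 3.2(c), up to errors $O(M\tau)$,
$$\nu(\bar f_1\bar f_2)=-m_1m_2,\qquad\nu(\bar f_1^2\bar f_2)=m_2(m_1^2-s_1^2),\qquad\nu(\bar f_1\bar f_2^2)=m_1(m_2^2-s_2^2).$$
With (9), this gives $s_i^2/m_i^2=1+O(M^4\eta_0)$. Therefore $g=f_1/m_1+f_2/m_2$ has mean $2$ and variance $O(M^4\eta_0)\le K^{-4}$.

Tilt by $10L(g-2)$. The normalizing constant is at least $1$, so $\{g\le0\}$ receives mass at most $d^{-20}$. Lemma 2.4 gives a piece of cost $O(LK^{-2}\sqrt{Kd})\le D$ on which both forms are negative with probability at most $d^{-10}$. This contradicts Lemma 3.2(a). ∎

## 4 Learning from the Certificate

We use boosting in the following forms.

**Fact 4.1 ([Sch90, DIK+21]).** A distribution-free noiseless learner with error $1/2-\gamma$ can be boosted to error $\epsilon$ with $\mathrm{poly}(1/\gamma,1/\epsilon)$ calls. For constants $\eta<1/2$ and $\epsilon>0$, there is a constant $\eta'<1/2$ with the following property. A learner with error $1/2-\gamma$ under every $\eta'$-Massart distribution can be boosted to error $\eta+\epsilon$ under $\eta$-Massart noise, with $\mathrm{poly}(1/\gamma)$ calls. In both cases the overhead is polynomial.

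*Proof of Theorem 1.2.* Take $\beta_0=1-2\eta'$, or $\beta_0=1$ without noise. Let $\kappa=e^{-O(DL)}$ be the correlation in Theorem 3.1. Neither $\kappa$ nor the number $e^{O(DL)}$ of advice strings depends on $N$.

Draw $N=e^{CDL}$ examples. Enumerate the explicit functions $\phi$, and accept if one has empirical correlation at least $\kappa/2$ with the labels. The functions do not depend on the labels. By Hoeffding's inequality, this test accepts true labels with probability at least $0.9$, and independent random labels with probability at most $0.1$.

We convert the test to a predictor by the hybrid argument of [Vad17, KL18]. Replace random labels by true ones, one at a time. At some position $i$, the acceptance probability rises by at least $1/(2N)$. Let $a(x,y)\in\{0,1\}$ be the outcome with $(x,y)$ in that position, and put $h(x)=a(x,1)-a(x,-1)$. Averaged over the other inputs and the seeds, $\mathbf E[yh(x)]\ge1/N$.

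Trying $\mathrm{poly}(N)$ choices, rounding to signs and validating gives a weak learner with advantage $\Omega(1/N)$. It runs in time $e^{O(DL)}=2^{O(n^{1/2-c_0}\log n)}$. Fact 4.1 completes the proof with $c=c_0/2$. ∎

## A Omitted Proofs

### A.1 Proofs of Lemmas 2.2–2.5

*Proof of Lemma 2.2.* Draw $g\sim N(0,tI)$ with $t=\theta^2/(CL\Gamma)$. Shifting its mean to $u$ has relative entropy at most $1/(2t)$. After the shift, Fact 2.1 gives $\|S(g)-S(u)\|\le\theta$ with probability at least $1/2$. Let $V$ be spanned by the eigenvectors of $S(g)$ whose eigenvalues exceed $2\theta$ in modulus. Weyl's inequality bounds its dimension, and (a) follows.

For (b), remove the at most $\epsilon d$ eigenvectors of $\sum_iS(e_i)^2$ with eigenvalue above $\epsilon\sqrt d$. Apply (a) to the compression. ∎

*Proof of Lemma 2.3.* An eigenvector computation finds $B$ with $\|B\|_F=1$ and variance above $\lambda$. Let $Q$ be the centered version of $z^TBz$. It is polynomially bounded, so some event $G=\{\pm Q\ge\theta\}$ has $p\theta^2\ge\lambda/O(L)$. Since $Q$ is centered, both $p$ and $1-p$ are $d^{-O(1)}$.

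The change $\Delta$ in the second moment has $\|\Delta\|_F\ge\theta$ and $-I\prec\Delta\preceq I/p$. The linear terms cancel between the two sides of the split. So $\log\det\Gamma$ decreases in expectation by at least
$$p\big(\mathrm{tr}\Delta-\log\det(I+\Delta)\big)\ge p^2\theta^2/4\ge p\lambda/O(L).$$
The split has entropy $O(pL)$. Recentering only decreases $\Gamma$. Every split shrinks the support, so the process ends. ∎

*Proof of Lemma 2.4.* Let $t=k/\rho^2$. Draw $y_0\sim\nu$, set $\theta=ty_0+\sqrt tZ$, and output $\nu_\theta\propto e^{\langle\theta,y\rangle-t|y|^2/2}\nu$.

Change the law by drawing $y_0$ from the tilted measure $\nu_v$ and adding $v$ to $\theta$. This has relative entropy $O(k)$. Now $\nu_\theta$ is the posterior of $y_0$, so $\mathbf E\nu_\theta=\nu_v$. The Gaussian $\chi^2$ formula and convexity give $\mathbf E\,\nu_\theta(\nu_\theta/\nu)\le e^{O(k)}$. Condition $\nu_\theta$ on its density being at most $e^{Ck}$, and apply Markov's inequality. ∎

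*Proof of Lemma 2.5.* Let $Y$ be the remaining set. On its span, maximize $\log\det A-\int_Yx^TAx\,d\nu$ subject to $x^TAx\le2Kd$ on $Y$. Delete the points with $x^TAx>Kd$. If there are none, the constraints are inactive. Then $A$ is the inverse of $\int_Yxx^Td\nu$, and $\nu|Y$ is trimmed.

Consider the supremum of the same objective over admissible forms on $\mathbb R^d$ satisfying the constraints. By the remark after (1), we may take their restriction to the span to be the computed $A$. This supremum starts at no less than $-d$ and is at most $4dL$. No deletion decreases it, and a trimming step raises it by at least $Kd$ times the deleted mass. ∎

### A.2 Proof of Lemma 3.6

Take $\delta=\zeta=d^{-10}$. The process has *stages*. Let $s$ be the least power of two with $s^2\ge\sigma^2+\nu'(g^2)$ for every piece $\nu'$ inspected so far. Put $b=1+s\sqrt m$ and $\lambda=\max(1,m/b)$. We alternate cleaning and tilting, and $\nu_t$ is the piece after each cleaning.

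**Cleaning.** Split into $\lambda$-regular parts for the centered features, and choose a part with probability equal to its mass. Inspect it. Freeze if $\nu'(g^2)\ge1$, and restart the cleaning if $s$ changes.

Let $V_0$ be the variance of $g$, let $\bar V=V_0+\sigma^2$, and let $\kappa$ be its third central moment. If $|\kappa|\le\bar V$, cleaning ends. Otherwise perform the following *reveal*, and repeat.

Write the centered $g$ as $\langle\omega,\tilde z\rangle$, where $\tilde z$ is the centered whitened feature vector. Then $|\omega|^2=V_0+\zeta|v|^2\le\bar V$. Let $T$ be the third moment tensor of $\tilde z$, and put $B=T(\omega)$. Regularity gives $\sum_iT(e_i)^2\preceq\lambda I$ and $\|B\|_F^2\le\lambda\bar V$.

Let $P_\ell$ project onto the eigenvectors of $B$ with eigenvalues of modulus at least $\ell$. Since $|\omega^TB\omega|>\bar V$, some dyadic $\ell\ge1/4$ has
$$a^2:=|P_\ell\omega|^2\ge\bar V/O(L\ell).$$
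Use Lemma 2.2(a) with tolerance $\theta=\ell a/(6\sqrt{\bar V})$ for $B$, conditioning its Gaussian draw on success. The resulting space $V$ has cost and dimension $\tilde O(\lambda\bar V/\theta^2)=\tilde O(\lambda a^2)$.

The unit vector $P_\ell\omega/a$ is within $3\theta/\ell$ of $V$. Hence $|P_V\omega|\ge a/2$. Split by rounding $P_V\tilde z$ to precision $d^{-10}$, and choose a random part. The expected variance of $g$ falls by at least $a^2/8$.

**Tilting.** Put $\alpha^2=\delta b/m$. Draw a sign vector $\xi$, and multiply the piece by $1+\alpha\langle\xi,z-\nu_t(z)\rangle$. The algorithm draws $\xi$ uniformly. In our process its coordinates are independent with mean $\delta v/\alpha$. This proves (a).

After cleaning, the drift of $\nu_t(g^2)$ is $\kappa+2\nu_t(g)V_0\le3(\sigma^2+\nu_t(g^2))$. So $e^{-3t}(\sigma^2+\nu_t(g^2))$ is a supermartingale. This proves (b). It also shows that stage $s$ is reached with probability $O(\sigma^2/s^2)$.

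**Charges.** Charge each reveal $\tilde O(\lambda a^2)$. Charge each regularizing split the logarithm of the inverse mass of the chosen side.

Within a stage, tilting adds expected variance $O(s^2)$. So the reveals have expected total charge $\tilde O(\lambda s^2)=\tilde O(b)$. The potential $\log\det\Gamma$ has range $O(mL)$. By regularity, tilting raises it in expectation by at most $s\sqrt{\lambda m}=O(m)$. By Lemma 2.3, the splits also have expected total charge $\tilde O(b)$.

Let $\Xi$ be a suitable polylogarithmic multiple of the sum of all charges and the values $b$ of the stages used. Summing over stages gives $\mathbf E\Xi=\tilde O(1+\sigma\sqrt m)$. From any intermediate state, the expected remaining charge is $\tilde O(\sqrt m)$, and so is each single charge. Repeated use of Markov's inequality gives $\Xi=\tilde O(\sqrt m)$ except with probability $e^{-L^2}$.

**Depth.** A reveal has $d^{O(\dim V)}$ parts. So, except with probability $e^{-L^2}$, the splits multiply the density by at most $e^{\Xi/10}$.

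The tilts multiply it by at most $\exp(2\sigma\sqrt m+W_t(x))$. Here $W_t(x)$ is a martingale with subgaussian variance proxy $O(\max b)$. Apply the maximal inequality to its exponential supermartingale, averaged over $x\sim\pi$. With the same failure probability, $\pi((\nu_t/\pi)^2)\le e^{\Xi/4}$ for all $t$. Conditioning on $\nu_t/\pi\le e^{\Xi/3}$ then changes $\nu_t$ by $d^{-\omega(1)}$.

**Likelihood.** The algorithm guesses each reveal, change of stage or freezing with probability $\delta$, and guesses its parameters uniformly. These signals cost $O(L)$ each, and their absence costs $O(1)$ in total. The Gaussian draws are covered by the charges. The log-likelihood ratio of the signs is subgaussian, with mean and variance proxy $O(\max b)$.

So, with probability $1-d^{-\omega(1)}$, our path is at most $e^{\Xi/C}$ times as likely as it is for the algorithm. By (R), the algorithm violates a property shared by all explicit pieces of cost $k+\Xi$ with probability at most $e^{-\Omega(\Xi)}$. A union bound over the integer values of $\Xi$ and the times $t$ proves (c). ∎
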